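# The Duality Gap of a Stackelberg Differential Game with Informative Noisy Observations and Matched Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Stackelberg stochastic differential game in which the follower steers a hidden state and sees it through a noisy sensor $h(t,x)$, while the leader also sees the driving noise. The sensor and the state costs are bounded and continuous, and the follower's control set is compact. The leader's control is matched, that is, it enters through the noise coefficient, and its cost is quadratic. Strategies are taken in weak form, and ties are broken in the leader's favour.

Without convexity or smallness assumptions, we construct a one-player risk-sensitive cost $\Phi$, depending on a multiplier, whose inf-sup is the leader's value. Its sup-inf is the leader's value when he may also send messages through a white-noise channel at the price of his own control, in the limit where the follower's optimality tolerance vanishes. This gives a verification theorem for the leader with informative observations, and says exactly when its bounds are tight.

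The gap can be positive. It vanishes, and a unique equilibrium exists, for a follower who tracks the state without moving it, under an explicit inequality that does not involve the sensor. For such a follower we also solve a scalar linear-quadratic game with known initial state, on every horizon and among all nonlinear strategies.

## 1. Introduction

In a Stackelberg game the leader commits to a strategy and the follower responds optimally. For stochastic differential equations, Yong [23] solved the linear-quadratic (LQ) problem, and Bensoussan, Chen and Sethi [2] derived maximum principles under several information structures. Hernández et al. [8] reduced closed-loop games with a commonly observed state to stochastic target problems. Shi, Wang and Xiong [20] allowed the players different, exogenously given filtrations.

Zheng and Shi [24] introduced a model in which the follower sees only a noisy observation $Y$ of the state, whereas the leader sees $Y$ and the state noise $W$. Their maximum principle for the leader assumes that the Girsanov density is adapted to $Y$. By Bayes' formula, $Y$ then says nothing about $W$. Their verification theorem for the leader and their LQ solution assume that the observation drift depends on time alone. They leave the general verification theorem open, because the observation noise of a candidate need not be a Brownian motion under the law of a competitor. Later work, such as [25, 11, 12], treats linear dynamics by filtering and Riccati equations.

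An informative observation gives the leader two new instruments. He can signal to the follower by moving the state, and he can use $Y$ to monitor him. Signalling alone destroys convexity, as Witsenhausen's example [22] shows. So it is not clear that multipliers can certify an equilibrium at all. We answer this question for matched quadratic control, under hypotheses (A1) and (A2) below. Our contributions are as follows.

(1) We eliminate the leader's control. His value is $\inf_{u_1}\sup_\theta\Phi(u_1,\theta)$, where $\theta$ is a multiplier and $\Phi(\cdot,\theta)$ is the cost of a one-player partially observed problem (Theorem 3.1). The follower's problem is never replaced by its first-order condition.

(2) We identify the dual value $\sup_\theta\inf_{u_1}\Phi$. It is the leader's value, for vanishing follower tolerance, in the same game with an added white-noise message channel priced like the control. For this price and every lower positive price, the game with messages is equivalent to a convex program with no duality gap (Theorem 3.2). This is our main result, and to our knowledge it is new. It yields the verification theorem and an exact criterion for its tightness (Theorem 3.3).

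(3) For a follower who tracks a function of the state without moving it, we prove existence and uniqueness of the equilibrium under an explicit inequality. The sensor is an arbitrary bounded continuous function (Theorem 3.4).

(4) For a scalar LQ game of the same tracking type, with constant coefficients and known initial state, we show that a Riccati feedback is the unique equilibrium among all strategies (Theorem 4.1).

Several ingredients come from earlier work. Implementing a fixSeveral ingredients come from earlier work. Implementing a fixed action at least cost follows Grossman and Hart [7]. Obedient recommendations follow Myerson [15], multipliers on deviations appear in Rahman [17], and martingale penalties in Rogers [18]. Wide-sense controls are due to Fleming and Pardoux [6], and entropy projections to Csiszár [4]. Optimizing over a reference law of actions is used in rational inattention [21]. The equivalence of transmission cost and information appears in [16, 14], and information-theoretic relaxations of teams in [1, 9].

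Section 2 formulates the two games. Section 3 proves the duality and verification theorems. Section 4 treats the LQ game, and Section 5 records what remains open.

## 2. Problem formulation

Fix $T>0$, $R>0$, $x_0\in\mathbb R^n$ and a nonempty compact set $U\subset\mathbb R^{m_1}$. We assume the following throughout Sections 2 and 3.

**(A1)** The functions $b(t,x,v)\in\mathbb R^n$ and $\sigma(t,x)\in\mathbb R^{n\times d_1}$ are continuous and uniformly Lipschitz in $x$. The sensor $h(t,x)\in\mathbb R^{d_2}$ is bounded and continuous.

**(A2)** The functions $l_i(t,x,v)$ and $G_i(x)$, $i=1,2$, are bounded and continuous.

A *strategy* $S$ of the leader consists of a filtered space with reference probability $\mathbb P$, a standard Brownian motion $(W,Y,N)$ in $\mathbb R^{d_1+d_2+1}$, and progressive processes $(u_2,m)$ with $\int_0^T(|u_2|^2+m^2)dt<\infty$ a.s. Put
$$\zeta=W+\int_0^\cdot u_2\,dt,\qquad M=N+\int_0^\cdot m\,dt.$$
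Here $m$ is the message sent and $M$ is the message received.

A *control* of the follower is a $U$-valued progressive functional $u_1(t,Y,M)$. The state and the likelihood solve
$$dx=b(t,x,u_1)dt+\sigma(t,x)d\zeta,\quad x(0)=x_0,\qquad dZ=Z\,h(t,x)\cdot dY,\quad Z_0=1.\tag{2.1}$$
Let $\mathbb P^{u_1}=Z_T\mathbb P$ and $V=Y-\int_0^\cdot h(t,x)dt$. Under $\mathbb P^{u_1}$, the process $(W,V,N)$ is a Brownian motion. With $C_i=\int_0^Tl_i(t,x,u_1)dt+G_i(x_T)$, the costs are
$$J_1(u_1,S)=\mathbb E^{u_1}C_1,\qquad J_2(u_1,S)=\mathbb E^{u_1}\Big[C_2+\frac12\int_0^T(R|u_2|^2+\gamma m^2)dt\Big].\tag{2.2}$$
The constant $\gamma>0$ is the price of messages. After subtracting a constant from $G_1$, we may assume $C_1\le0$.

For $\varepsilon\ge0$, a control $u_1$ is an *$\varepsilon$-best response* to $S$ if $J_1(u_1,S)\le J_1(u_1',S)+\varepsilon$ for every competing control $u_1'$.

**The game with messages.** Minimize $J_2$ over all $S$ and all $\varepsilon$-best responses. The value is $\mathcal V_\gamma(\varepsilon)$.

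**The silent game.** Do the same with $m=0$ and with all follower controls restricted to the set $\mathcal U_1$ of functionals of $Y$ alone. The value is $\mathcal V(\varepsilon)$. A pair attaining $\mathcal V(0)$ is a *Stackelberg equilibrium*.

The silent game is the weak formulation of the game in [24] for these coefficients. It includes the leader controls adapted to $(W,Y)$ used there, so all our lower bounds apply to them.

## 3. Duality and verification theorem for Stackelberg equilibrium

### 3.1 The problem of the follower

Let $\mathcal A$ be the compact convex space of relaxed controls, that is, measures on $[0,T]\times U$ with Lebesgue first marginal. Ordinary controls are elements of $\mathcal A$. On
$$\mathbf\Omega=C([0,T];\mathbb R^{d_1})\times C([0,T];\mathbb R^{d_2})\times\mathcal A$$
write $(\zeta,Y,a)$ for the coordinates. Let $\mathcal H_t$ be their filtration and $\mathcal G_t$ that of $(Y,a)$. For stochastic calculus we use the usual augmentations.

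Let $\mathcal Q$ be the set of laws $q$ of $(Y,a)$ under which $Y$ is a $\mathcal G$-Brownian motion. It is convex and weakly compact. We identify $u_1\in\mathcal U_1$ with the law of $(Y,u_1(Y))$. Let $\pi_q^0$ be the product of Wiener measure for $\zeta$ and $q$.

A *deviation* is a Borel map $\delta(Y,a)\in\mathcal A$ whose restriction to $[0,t]$ is $\mathcal G_t$-measurable for every $t$. Let $\mathcal D$ be the set of continuous deviations. For $f$ on $\mathbf\Omega$, put $f^\delta=f(\zeta,Y,\delta(Y,a))$. Call $f$ *regular* if it is a limit of continuous functions in $\pi^0_q$-probability, uniformly in $q\in\mathcal Q$.

**Lemma 3.1.** *There are Borel path-valued maps $x,Z$ on $\mathbf\Omega$ that solve (2.1), with relaxed control $a$, under every $\pi_q^0$. The maps $x$, $\log Z$, $x^\delta$ and $\log Z^\delta$ are regular for $\delta\in\mathcal D$. If deviations $\delta_n$ converge to $\delta$ in $q$-probability, then $(x^{\delta_n},\log Z^{\delta_n})\to(x^\delta,\log Z^\delta)$ uniformly in time, in $\pi_q^0$-probability.*

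*Proof.* The Euler scheme for $x$, and the Riemann sums for $\log Z$ along that scheme, are continuous on $\mathbf\Omega$. The usual Lipschitz estimates do not depend on the control. Together with the boundedness and continuity of $h$, they give convergence in probability uniformly in $q$. Define $x$ and $\log Z$ as pointwise limits along one sufficiently fast subsequence.

Substituting a deviation for $a$ maps $\pi_q^0$ to another law $\pi^0_{q'}$. The other claims therefore follow from the uniform approximation and the continuity of the approximants. ∎

For any strategy, the $\mathbb P$-law of $(\zeta,Y,M)$ is absolutely continuous with respect to Wiener measure [13, Ch. 7]. So the same maps represent the solution of (2.1) on the strategy's space. We regard $C_i$ and $V$ as regular functions on $\mathbf\Omega$. Since $h$ is bounded, $Z_T$ has moments of every real order, bounded by fixed constants, whenever $Y$ is a Brownian motion in the underlying filtration.

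Put $\pi_q=Z_T\pi^0_q$. This is the law of the system when the leader is passive. The map $q\mapsto\pi_q$ is affine and, by Lemma 3.1, continuous.

The next lemma encodes any $q$ in a Brownian message.

**Lemma 3.2.** *There are deviations $\kappa_n(a)$, with values in the ordinary step controls, such that $\kappa_n(a)\to a$ for all $a$. For every $q\in\mathcal Q$ and $n$ there are a control $u_1^n(Y,M)$ and a Borel map $M=M(Y,a,\xi)$, where $\xi$ is an independent uniform variable, such that:*

(a) *for fixed $\xi$, the process $M$ is $\mathcal G$-adapted;*

(b) *under $q\otimes d\xi$, the pair $(Y,M)$ has Wiener law and $u_1^n(Y,M)=\kappa_n(a)$ a.s.*

*Proof.* Let $t_j=jT/n$. Partition $U$ into finitely many cells of diameter at most $1/n$. Let $A_j$ be the vector of fractions of $[t_{j-1},t_j]$ that $a$ spends in the cells, rounded to a finite $1/n$-net of the simplex in $\ell^1$. On $[t_{j+1},t_{j+2})$, let $\kappa_n$ play a fixed point of each cell for the fraction given by $A_j$. On $[0,t_2)$ let it be constant. Then $\kappa_n(a)\to a$.

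Under $q$, the conditional law of $A_j$ given $(Y,A_{<j})$ depends on $Y$ only through $Y_{[0,t_j]}$. Choose a Borel map $f_j(Y_{[0,t_j]},A_{<j},\cdot)$ that carries the law of a Brownian segment on $[t_j,t_{j+1}]$ to this conditional law. Using independent variables extracted from $\xi$, draw the $j$th segment of $M$ from Wiener measure conditioned on $\{f_j=A_j\}$. This event has positive probability a.s. Draw the remaining segments unconditioned.

Then (a) holds. By induction on $j$, given $Y$, the segments are independent Brownian segments. Finally, $A_j$ can be read from $(Y,M)$ at time $t_{j+1}$, which defines $u_1^n$. ∎

**Lemma 3.3.** *Let $\nu\ll\pi^0_q$ be a law under which $Y$ is an $\mathcal H$-Brownian motion. The infimum of $\mathbb E^\nu[Z_T^\delta C_1^\delta]$ is the same over $\mathcal D$, over all deviations, and over deviations of the form $\kappa_n\circ\delta$.*

*Proof.* We have $\kappa_n\circ\delta\to\delta$. Each $\kappa_n\circ\delta$ is determined by finitely many events $\{A_j(\delta)=i\}\in\mathcal G_{t_j}$. Approximate their indicators in $q$-probability by continuous $\mathcal G_{t_j}$-measurable partitions of unity. Since $\mathcal A$ is convex, this produces elements of $\mathcal D$. The costs converge by Lemma 3.1 and the moment bounds. ∎

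Define the gain from a deviation by
$$g^\delta=C_1-\frac{Z_T^\delta}{Z_T}\,C_1^\delta.$$
It is bounded below because $C_1\le0$. For $\nu$ as in Lemma 3.3 and $\mu=Z_T\nu$,
$$\mathbb E^\mu g^\delta=\mathbb E^\nu[Z_TC_1]-\mathbb E^\nu[Z_T^\delta C_1^\delta].\tag{3.1}$$
Thus the follower's incentive constraints are linear in the law of play.

### 3.2 The problem of the leader

We use the following facts about relative entropy [5, 10].

**(E1)** $\mathrm{KL}(\mu\|\pi)$ is jointly convex, jointly lower semicontinuous, and decreases under measurable maps. If $\pi^f$ is the probability proportional to $e^{-f}\pi$ and $\mathrm{KL}(\mu\|\pi)<\infty$, then
$$\mathbb E^\mu f+\mathrm{KL}(\mu\|\pi)=-\log\mathbb E^\pi e^{-f}+\mathrm{KL}(\mu\|\pi^f).$$

**(E2)** If $B$ is a Brownian motion under $\pi$ and $\mathrm{KL}(\mu\|\pi)<\infty$, then under $\mu$ it is a Brownian motion plus an adapted drift $c$, with $\frac12\mathbb E^\mu\int|c|^2dt\le\mathrm{KL}(\mu\|\pi)$.

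Fix $0<\gamma\le R$ and $\varepsilon\ge0$. Time integrals run over $[0,T]$ unless indicated.

A *multiplier* is a triple $\theta=(\alpha,\beta,\Gamma)$. Here $\Gamma$ is a finitely supported nonnegative measure on $\mathcal D$. The processes $\alpha,\beta$ are step processes on deterministic grids, whose value on $(s_j,s_{j+1}]$ is a bounded continuous $\mathcal H_{s_j}$-measurable function. Put
$$\Xi_\theta=C_2+\int(g^\delta-\varepsilon)\,\Gamma(d\delta)+\int\beta\cdot dV+(R-\gamma)\Big(\int\alpha\cdot d\zeta-\frac12\int|\alpha|^2dt\Big),$$
$$\Phi_\gamma^\varepsilon(q,\theta)=-\gamma\log\mathbb E^{\pi_q}\exp(-\Xi_\theta/\gamma).\tag{3.2}$$
For fixed $\theta$, minimizing (3.2) over $\mathcal U_1$ is a partially observed control problem with one player and no messages.

We also need a convex program. Let $\mathcal K$ be the set of pairs $(\mu,q)$ with $q\in\mathcal Q$ and $\mathrm{KL}(\mu\|\pi_q)<\infty$. By (E2), the process $(\zeta,V)$ has a drift $(u^\mu,w^\mu)$ under $\mu$. Call the pair *$\varepsilon$-obedient* if
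$$w^\mu=0\qquad\text{and}\qquad\mathbb E^\mu g^\delta\le\varepsilon\quad\text{for all }\delta\in\mathcal D.$$
Let $p_\gamma(\varepsilon)$ be the infimum, over $\varepsilon$-obedient pairs, of
$$F_\gamma(\mu,q)=\mathbb E^\mu C_2+\gamma\,\mathrm{KL}(\mu\|\pi_q)+\frac{R-\gamma}2\,\mathbb E^\mu\!\int|u^\mu|^2dt.\tag{3.3}$$

**Lemma 3.4.** *This program is convex. For every nonempty closed convex $\mathcal Q'\subset\mathcal Q$,*
$$\inf\{F_\gamma(\mu,q):(\mu,q)\ \varepsilon\text{-obedient},\ q\in\mathcal Q'\}=\sup_\theta\inf_{q\in\mathcal Q'}\Phi^\varepsilon_\gamma(q,\theta).$$
*The infimum on the left is attained when it is finite.*

*Proof.* On $\mathcal K$ put $L_\theta=\mathbb E^\mu\Xi_\theta+\gamma\,\mathrm{KL}(\mu\|\pi_q)$. This is convex in $(\mu,q)$ and concave in $\theta$. By (E1), $\inf_\mu L_\theta=\Phi_\gamma^\varepsilon(q,\theta)$. Our step processes are dense among square-integrable adapted processes. Hence $\sup_\theta L_\theta$ equals $F_\gamma$ on $\varepsilon$-obedient pairs and $+\infty$ elsewhere. It remains to interchange the infimum and the supremum.

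We first show that $L_\theta$ has compact sublevel sets. Let $r=\|\zeta\|_\infty+\|Y\|_\infty$. Then $\Xi_\theta\ge-c_\theta(1+r)$, and $r$ has Gaussian tails under $\pi_q$, uniformly in $q$. By (E1),
$$\mathbb E^\mu r^2\le c\,(1+\mathrm{KL}(\mu\|\pi_q)),\qquad\mu(B)\le\frac{\mathrm{KL}(\mu\|\pi_q)+\log2}{\log(1+1/\pi_q(B))}.$$
Also $\pi_q(B)\le c\,\pi_q^0(B)^{1/2}$. So $L_\theta$ is bounded below, and on a sublevel set the entropy is bounded and the laws $\mu$ are tight. Moreover, the continuous approximations of the regular function $\Xi_\theta$ converge in $\mu$-probability uniformly on that set.

Along a weakly convergent sequence in the sublevel set, $\Xi_\theta$ therefore converges in law, with uniformly integrable negative part. Fatou's lemma and (E1) show that the set is closed, hence compact.

Now restrict to $q\in\mathcal Q'$ and let $v=\sup_\theta\inf L_\theta$. We may assume $v<\infty$. Suppose that the compact sets $\{L_{\theta_i}\le v\}$, $i=1,\dots,j$, have empty intersection. Then $\max_iL_{\theta_i}\ge v'$ everywhere for some $v'>v$. Separation in $\mathbb R^j$ gives convex weights $\lambda_i$ with $\sum\lambda_iL_{\theta_i}\ge v'$ wherever all the terms are finite.

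Since each $L_{\theta_i}$ is bounded below, we can make all the weights positive while lowering $v'$ arbitrarily little. The inequality then holds everywhere. By concavity, $\inf L_{\sum\lambda_i\theta_i}>v$, a contradiction. Thus all the sets $\{L_\theta\le v\}$ have a common point, which proves the lemma. ∎

The next two lemmas connect the program with the games.

**Lemma 3.5.** *Let $u_1$ be an $\varepsilon$-best response to $S$, with $J_2(u_1,S)<\infty$. Let $\mu$ be the $\mathbb P^{u_1}$-law of $(\zeta,Y,u_1)$. Let $q$ be the law of $(Y,u_1(Y,M))$ when $(Y,M)$ has Wiener law. Then $(\mu,q)$ is $\varepsilon$-obedient and $F_\gamma(\mu,q)\le J_2(u_1,S)$. In the silent game, $q=u_1$.*

*Proof.* Let $\tau_n$ be the first time at which $\int_0^t(|u_2|^2+m^2)ds=n$, capped at $T$. Let $\zeta^n,M^n,Z^n$ be the processes obtained by switching off $(u_2,m)$ after $\tau_n$. Let $D_n$ be the terminal value of the stochastic exponential of $-\int_0^{\cdot\wedge\tau_n}(u_2\cdot dW+m\,dN)$.

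Under $D_n\mathbb P$, the process $(\zeta^n,Y,M^n)$ is a Brownian motion. So $(\zeta^n,Y,u_1(Y,M^n))$ has law $\pi_q$ under $Z_T^nD_n\mathbb P$. Its law under $Z^n_T\mathbb P$ tends to $\mu$ in total variation. Since $Z^n=Z$ up to $\tau_n$,
$$\mathrm{KL}(Z^n_T\mathbb P\,\|\,Z_T^nD_n\mathbb P)=\frac12\mathbb E^{u_1}\!\int_0^{\tau_n}(|u_2|^2+m^2)dt.$$
By (E1),
$$\mathrm{KL}(\mu\|\pi_q)\le\frac12\mathbb E^{u_1}\!\int(|u_2|^2+m^2)dt.\tag{3.4}$$

The drift $u^\mu$ is a projection of $u_2$, so Jensen's inequality and (3.4) give $F_\gamma\le J_2$. The process $V$ is a Brownian motion under $\mathbb P^{u_1}$, so $w^\mu=0$. Finally, each $\kappa_n\circ\delta(Y,u_1)$ is a competing control. By (3.1) and Lemma 3.3, $\mathbb E^\mu g^\delta\le\varepsilon$. ∎

**Lemma 3.6.** *Let $(\mu,q)$ be $\varepsilon$-obedient.*

(a) *If $q=u_1\in\mathcal U_1$, there is a silent strategy $S$ to which $u_1$ is an $\varepsilon$-best response, with law of play $\mu$ and $J_2\le F_R(\mu,q)$.*

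(b) *For every $\eta>0$, the game with messages has a strategy and an $(\varepsilon+\eta)$-best response with $J_2\le F_\gamma(\mu,q)+\eta$.*

*Proof.* Since $w^\mu=0$, the measure $\nu=Z_T^{-1}\mu$ is a probability under which $(\zeta-\int_0^\cdot u^\mu dt,Y)$ is a Brownian motion.

For (a), take $\mathbb P=\nu$ and $u_2=u^\mu$, and add an independent $N$. The cost bound is (E2). The response property follows from (3.1) and Lemma 3.3.

We prove (b) in four steps.

*Step 1: discretization.* Let $\Lambda_t$ be the density process of $\nu$ with respect to $\pi_q^0$. It is also the density process of $\mu$ with respect to $\pi_q$, because $Z$ is a martingale under both $\nu$ and $\pi_q^0$. Write $Z^n=Z^{\kappa_n}$. Fix $\eta'>0$ and put
$$\tau=\inf\{t:Z^n_t\ge(1+\eta')Z_t\}\wedge T,\qquad\nu_n=\Lambda_\tau\pi_q^0.$$
By Lemma 3.1, $\nu(\tau<T)\to0$.

The law $\nu_n$ follows $\nu$ up to $\tau$ and $\pi^0_q$ afterwards. Under it, $Y$ is a Brownian motion and $\zeta$ has drift $u^\mu1_{t\le\tau}$. The two laws $\nu_n$ and $\nu$ agree on $\{\tau=T\}$. By Cauchy–Schwarz, uniformly over all deviations,
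$$\big|\mathbb E^{\nu_n}[Z_T^\delta C_i^\delta]-\mathbb E^{\nu}[Z_T^\delta C_i^\delta]\big|\le c\,\nu(\tau<T)^{1/2}\to0.\tag{3.5}$$
In particular, $\mathbb E^{\nu_n}[Z_T^nC_i^{\kappa_n}]\to\mathbb E^\mu C_i$.

*Step 2: entropy and energy.* Let $\varphi(z)=z\log z-z+1\ge0$. Optional stopping gives
$$\mathrm{KL}(Z_T^n\nu_n\|Z_T^n\pi_q^0)=\mathbb E^{\pi_q^0}[Z^n_\tau\varphi(\Lambda_\tau)]\le(1+\eta')\,\mathbb E^{\pi_q}\varphi(\Lambda_\tau)\le(1+\eta')\,\mathrm{KL}(\mu\|\pi_q).\tag{3.6}$$
Similarly,
$$\mathbb E^{\nu_n}\Big[Z_T^n\int_0^\tau|u^\mu|^2dt\Big]\le(1+\eta')\,\mathbb E^\mu\!\int|u^\mu|^2dt.\tag{3.7}$$

*Step 3: the strategy.* Take $M$ and $u_1^n$ from Lemma 3.2. Give $\mathbf\Omega\times[0,1]$ the filtration generated by $(\zeta,Y,M)$ and the reference probability $\mathbb P=\nu_n\otimes d\xi$. Write $V^n=V^{\kappa_n}$.

By Lemma 3.2(b), the process $(\zeta,V^n,M)$ is a Brownian motion under $Z^n_T\pi_q^0\otimes d\xi$. By (3.6) and (E2), it has a drift $(u_2,w,m)$ under $Z_T^n\mathbb P$.

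By Lemma 3.2(a), our filtration is contained in $\mathcal H_t\vee\sigma(\xi)$. In that larger filtration, under $Z^n_T\mathbb P$, the process $V^n$ is a Brownian motion and $\zeta$ has drift $u^\mu1_{t\le\tau}$. Hence $w=0$, and $u_2$ is a projection of $u^\mu1_{t\le\tau}$.

It follows that $(\zeta-\int_0^\cdot u_2\,dt,\,Y,\,M-\int_0^\cdot m\,dt)$ is a $\mathbb P$-Brownian motion. So we have a strategy $S_n$. Write
$$R|u_2|^2+\gamma m^2=\gamma(|u_2|^2+m^2)+(R-\gamma)|u_2|^2.$$
Bound the first part by (E2) and (3.6), and the second by (3.7). This gives
$$\limsup_nJ_2(u_1^n,S_n)\le\mathbb E^\mu C_2+(1+\eta')\big(F_\gamma(\mu,q)-\mathbb E^\mu C_2\big).$$

*Step 4: incentives.* Let $u_1'(Y,M)$ be any control. For fixed $\xi$ it is a deviation, by Lemma 3.2(a). Thus the follower gains nothing from seeing the whole of $M$. Integrate over $\xi$ and use (3.5), Lemma 3.3 and obedience. Uniformly in $u_1'$, we get
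$$J_1(u_1',S_n)\ge\mathbb E^\mu C_1-\varepsilon-o(1).$$
Also $J_1(u^n_1,S_n)\to\mathbb E^\mu C_1$. Take $\eta'$ small and then $n$ large. ∎

We can now state the two value formulas.

**Theorem 3.1.** *Let (A1) and (A2) hold. For every $\varepsilon\ge0$,*
$$\mathcal V(\varepsilon)=\inf_{u_1\in\mathcal U_1}\sup_\theta\Phi_R^\varepsilon(u_1,\theta).\tag{3.8}$$
*For each $u_1$, the supremum is the least cost of a silent strategy to which $u_1$ is an $\varepsilon$-best response. If it is finite, this cost is attained and the optimal law of play is unique. That law is the limit in total variation of the laws proportional to $e^{-\Xi_{\theta_n}/R}\pi_{u_1}$, for every maximizing sequence $\theta_n$.*

*Proof.* Apply Lemma 3.4 with $\mathcal Q'=\{u_1\}$, together with Lemmas 3.5 and 3.6(a). This gives (3.8) and attainment. Let $\mu$ be an optimal law, $v$ the optimal cost, and $\mu_n$ the laws in the statement. By (E1),
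$$R\,\mathrm{KL}(\mu\|\mu_n)=L_{\theta_n}(\mu,u_1)-\Phi^\varepsilon_R(u_1,\theta_n)\le v-\Phi_R^\varepsilon(u_1,\theta_n)\to0.$$
Pinsker's inequality gives convergence, and hence uniqueness. ∎

**Theorem 3.2.** *Let (A1) and (A2) hold and let $0<\gamma\le R$. For every $\varepsilon\ge0$, the convex program (3.3) has a minimizer. For every $\varepsilon>0$,*
$$\mathcal V_\gamma(\varepsilon)=p_\gamma(\varepsilon)=\sup_\theta\inf_{u_1\in\mathcal U_1}\Phi_\gamma^\varepsilon(u_1,\theta).\tag{3.9}$$
*The same identities hold at $\varepsilon=0$ with $\mathcal V_\gamma(0+)=\lim_{\varepsilon\downarrow0}\mathcal V_\gamma(\varepsilon)$ on the left.*

*Proof.* The function $Z_Te^{-\Xi_\theta/\gamma}$ is regular, and its second moments under $\pi_q^0$ are bounded uniformly in $q$. So $q\mapsto\mathbb E^{\pi_q}e^{-\Xi_\theta/\gamma}$ is continuous and commutes with mixing.

By Lemma 3.2, each $q$ is a limit of the laws of $(Y,u_1^n(Y,M))$ with $M$ independent of $Y$. Freezing $M$ shows that these laws are mixtures of elements of $\mathcal U_1$. Hence $\inf_{\mathcal Q}\Phi^\varepsilon_\gamma=\inf_{\mathcal U_1}\Phi_\gamma^\varepsilon$. Lemma 3.4 now gives the second equality in (3.9) for every $\varepsilon\ge0$.

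Since $\Phi^\varepsilon_\gamma=\Phi_\gamma^0-\varepsilon\Gamma(\mathcal D)$, the function $p_\gamma$ is convex and nonincreasing, with $p_\gamma(0)=\sup_{\varepsilon>0}p_\gamma(\varepsilon)$. For $\varepsilon>0$, the passive strategy has an $\varepsilon$-best response. So Lemma 3.5 gives
$$p_\gamma(\varepsilon)\le\mathcal V_\gamma(\varepsilon)\le\|C_2\|_\infty.$$
Therefore $p_\gamma$ is finite on $[0,\infty)$ and continuous, and minimizers exist by Lemma 3.4.

Finally, Lemma 3.6(b) gives $\mathcal V_\gamma(\varepsilon)\le p_\gamma(\varepsilon-\eta)+\eta$ for $0<\eta<\varepsilon$. Let $\eta\downarrow0$. ∎

Comparing (3.8) with (3.9), the duality gap of the silent game is
$$\inf_{u_1}\sup_\theta\Phi_R^0-\sup_\theta\inf_{u_1}\Phi_R^0=\mathcal V(0)-\mathcal V_R(0+).$$
The verification theorem is an immediate consequence.

**Theorem 3.3.** *Let (A1) and (A2) hold.*

(i) *In the silent game, let $\bar u_1$ be a best response to $\bar S$. Suppose that there are multipliers $\theta_n$ with*
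$$\inf_{u_1\in\mathcal U_1}\Phi_R^0(u_1,\theta_n)\to J_2(\bar u_1,\bar S).\tag{3.10}$$
*Then $(\bar u_1,\bar S)$ is a Stackelberg equilibrium. An equilibrium admits such multipliers if and only if $\mathcal V(0)=\mathcal V_R(0+)$.*

(ii) *In the game with messages, let $0<\gamma\le R$ and $\varepsilon>0$, and let $\bar u_1$ be an $\varepsilon$-best response to $\bar S$. This pair is optimal if and only if (3.10) holds for some multipliers, with $\Phi_\gamma^\varepsilon$ in place of $\Phi_R^0$.*

**Remark 3.1.** The obstacle in [24] is an integral against the candidate's observation noise. In $\Xi_\theta$, the process $V$ is a function of the path $(\zeta,Y,a)$. It is therefore each competitor's own noise, and $\int\beta\cdot dV$ has mean zero for every competitor. Inequality (3.4) takes the place of convexity of the Hamiltonian.

We next give a class in which the gap vanishes.

**(A3)** The drift $b$ does not depend on $v$. The set $U$ is convex, with diameter $D$, and $l_1=|v-g(t,x)|^2$ for a continuous $U$-valued function $g$. The gradient $\partial_vl_2$ exists and is $L_1$-Lipschitz in $v$, and $|\partial_vl_2(t,x,v)-\partial_vl_2(t,x',v)|\le L_2$ for all $t,x,x',v$.

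**Theorem 3.4.** *Let (A1)–(A3) hold, and suppose that*
$$TD(L_1D+2L_2)<4R.\tag{3.11}$$
*Then the silent game has a Stackelberg equilibrium, its law of play is unique, and it satisfies (3.10).*

*Proof.* Let $(\mu,q)$ minimize $F_R$ with $\varepsilon=0$. Now $x$ and $Z$ do not depend on $a$. By Lemma 3.3, obedience forces $a$ to be the ordinary control $a_t=\mathbb E^\mu[g(t,x_t)|\mathcal G_t]$.

Let $\bar\mu$ and $\bar\pi$ be the $(\zeta,Y)$-marginals of $\mu$ and $\pi_q$. The second does not depend on $q$. By the chain rule,
$$\mathrm{KL}(\mu\|\pi_q)=\mathrm{KL}(\bar\mu\|\bar\pi)+I,\qquad I=\mathbb E^\mu\,\mathrm{KL}\big(\mu(da|\zeta,Y)\,\|\,q(da|Y)\big).$$
Under $q$, the conditional law of $a_{[0,t]}$ given $Y$ depends only on $Y_{[0,t]}$. Hence $I$ dominates the conditional mutual information of $a_{[0,t]}$ and $x_t$ given $Y_{[0,t]}$ under $\mu$.

Let $\Delta_t$ be the total variation distance between the conditional laws of $x_t$ given $\mathcal G_t$ and given $\mathcal F_t^Y$. Pinsker's inequality gives $2\,\mathbb E^\mu\Delta_t^2\le I$.

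Put $\bar a_t=\mathbb E^\mu[g(t,x_t)|\mathcal F^Y_t]$. Then $|a_t-\bar a_t|\le D\Delta_t$ and $\mathbb E^\mu[a_t-\bar a_t|\mathcal F_t^Y]=0$. The two conditional means of $\partial_vl_2(t,x_t,\bar a_t)$ differ by at most $L_2\Delta_t$. Expanding at $\bar a_t$, we obtain
$$\mathbb E^\mu[l_2(t,x_t,\bar a_t)-l_2(t,x_t,a_t)]\le\big(L_2D+\tfrac12L_1D^2\big)\,\mathbb E^\mu\Delta_t^2.$$

The law of $(\zeta,Y,\bar a(Y))$, paired with $\bar a\in\mathcal U_1$, is $0$-obedient. Its cost is at most
$$p_R(0)-\big(R-\tfrac14TD(L_1D+2L_2)\big)I.$$
So $I=0$ at every minimizer. Lemma 3.6(a) realizes this law by a silent strategy of cost at most $p_R(0)\le\mathcal V(0)$. This proves existence and, by Theorem 3.2, (3.10).

Two equilibria give two minimizers, with marginals $\bar\mu_0$ and $\bar\mu_1$. Their average is also a minimizer, so it has $I=0$. Thus $\mathrm{KL}(\cdot\|\bar\pi)$ at the midpoint of $\bar\mu_0,\bar\mu_1$ equals the average of its two values. Strict convexity gives $\bar\mu_0=\bar\mu_1$, and this law determines the best response. ∎

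**Remark 3.2.** Without (3.11) the gap can be positive. Take $T=3$, $x_0=0$, $b=h=G_i=0$, $\sigma=(1-t)^+$, $U=[-1,1]$, $g=\tanh x$ and $l_2=Kv^2\sin(\pi(t-1)^+)$. In the silent game every best response is constant in time on $[1,3]$, so $\mathcal V(0)=0$.

Now let $(\zeta,Y)$ be Brownian and put $c=\mathbb E|\tanh x_1|$. Recommend $0$ before time $2$ and $c\operatorname{sign}x_1$ afterwards. Let $q$ draw the sign by a fair coin. This pair is $0$-obedient and has cost $R\log2-2Kc^2/\pi$, which is negative for large $K$.

## 4. An LQ Stackelberg stochastic differential game with informative noisy observations

We now find a multiplier explicitly. The data here are unbounded, so we derive the required lower bound directly.

### 4.1 The problem of the follower

Consider the scalar system
$$dx=(Ax+\sigma u_2)dt+\sigma\,dW,\quad x(0)=x_0,\qquad dY=Hx\,dt+dV,\quad Y_0=0,$$
with costs
$$J_1=\mathbb E\int(x-u_1)^2dt,\qquad J_2=\frac12\mathbb E\int\big[Qx^2+K(x-u_1)^2+u_2^2\big]dt.$$

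**(H1)** All coefficients and $x_0$ are constants, with $\sigma H\ne0$, $Q\ge0$ and $K\ge-Q$.

The leader wants to reveal the state if $K>0$, and to conceal it if $K<0$. The follower does not move the state, so no reference probability is needed. A strategy is a filtered space with a Brownian motion $(W,V)$ and any square-integrable progressive $u_2$. The follower uses square-integrable progressive functionals of $Y$. His unique best response is $u_1(t)=\mathbb E[x_t|\mathcal F_t^Y]$, in general a nonlinear filter.

### 4.2 The problem of the leader

Let $P\ge0$ solve $\dot P+2AP-\sigma^2P^2+Q=0$ with $P(T)=0$, and put $\bar A=A-\sigma^2P$. Consider the coupled Riccati equations
$$\begin{cases}\dot\Pi+2(\bar A-H^2\Sigma)\Pi-\sigma^2\Pi^2+K=0,&\Pi(T)=0,\\ \dot\Sigma=2(\bar A-\sigma^2\Pi)\Sigma+\sigma^2-H^2\Sigma^2,&\Sigma(0)=0.\end{cases}\tag{4.1}$$

**Lemma 4.1.** *Under (H1), system (4.1) has a solution on $[0,T]$. If $K>0$, then $k=\Pi\Sigma$ satisfies $0\le k<\min(1,K/H^2)$.*

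*Proof.* Given a continuous $\Sigma\ge0$, the first equation says that $X=\Pi+P$ solves
$$\dot X+2(A-H^2\Sigma)X-\sigma^2X^2+(Q+K+2H^2\Sigma P)=0,\qquad X(T)=0.$$
The source term is nonnegative, so $X$ exists on $[0,T]$ and $\Pi\ge-P$. Moreover,
$$\Pi(t)=K\int_t^T\exp\Big(\int_t^s(2\bar A-2H^2\Sigma-\sigma^2\Pi)dr\Big)ds.$$
So $\Pi$ has the sign of $K$ and is bounded independently of $\Sigma$. The second equation then returns a nonnegative function with fixed bounds on its size and Lipschitz constant. This map is continuous, and Schauder's theorem gives a solution.

Let $K>0$ and $s=K/H^2$. Then $\Pi,\Sigma>0$ on $(0,T)$, and
$$\dot k=\sigma^2\Pi(1-k)+H^2\Sigma(k-s),\qquad k(0)=k(T)=0.\tag{4.2}$$

- If $s>1$, then $\dot k<0$ wherever $k=1$, so $k$ cannot reach $1$.
- If $s<1$, then $\dot k>0$ wherever $k=s$. After reaching $s$, the function $k$ could not return to $0$.
- If $s=1$, then $1-k$ solves a homogeneous linear equation and stays positive. ∎

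Define the functional $\hat x=\hat x(Y)$ by
$$d\hat x=\bar A\hat x\,dt+H\Sigma\,(dY-H\hat x\,dt),\qquad\hat x(0)=x_0.\tag{4.3}$$

**Theorem 4.1.** *Let (H1) hold. For every $T>0$, the unique Stackelberg equilibrium among all strategies is the state estimate feedback*
$$\bar u_1=\hat x,\qquad\bar u_2=-\sigma Px-\sigma\Pi(x-\hat x).\tag{4.4}$$
*The leader's value is*
$$J^*=\frac12P(0)x_0^2+\frac12\int\big[\sigma^2P+\Pi(\sigma^2+H^2\Sigma^2)\big]dt.$$

*Proof.* Put $v=u_2+\sigma Px$ and $J_0=\frac12P(0)x_0^2+\frac12\int\sigma^2P\,dt$. Apply Itô's formula to $Px^2$ and to $\Pi(x-\hat x)^2$. For every strategy, this gives
$$J_2(u_1,u_2)=J_0+\frac12\mathbb E\int\big[v^2+K(x-u_1)^2\big]dt,\tag{4.5}$$
$$J_2(\hat x,u_2)=J^*+\frac12\mathbb E\int\big(v+\sigma\Pi(x-\hat x)\big)^2dt.\tag{4.6}$$
Under (4.4), equation (4.3) is the Kalman–Bucy filter, with error variance $\Sigma$. So $\hat x$ is the best response and the leader's cost is $J^*$.

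*Case $K\le0$.* A best response $u_1$ has no larger mean square error than the deviation $\hat x$. Hence $J_2(u_1,u_2)\ge J_2(\hat x,u_2)$, and (4.6) gives optimality and uniqueness.

*Case $K>0$.* Let $\mu$ be the law of $(x,Y)$, and let $\pi$ be its law when $v=0$. The argument for (3.4), applied to $(W+\int_0^\cdot v\,dt,V)$, gives $\mathrm{KL}(\mu\|\pi)\le\frac12\mathbb E\int v^2dt$.

First let $u_1$ be bounded. Put $e=x-u_1$ and choose the multiplier $\beta=kHe$, so that
$$\Xi=\frac12\int Ke^2dt+\int kHe\,dV.$$
Let $\pi^0$ be the law under which $x$ has its $\pi$-marginal and $Y$ is an independent Brownian motion. Set
$$\tilde h=Hx-kHe,\qquad\tilde K=K-k^2H^2.$$
By Lemma 4.1, $\tilde K$ is bounded below by a positive constant. Completing the square,
$$e^{-\Xi}\frac{d\pi}{d\pi^0}=\mathcal Z_T,\qquad\mathcal Z_t=\exp\Big(\int_0^t\tilde h\,dY-\frac12\int_0^t(\tilde h^2+\tilde Ke^2)ds\Big).$$

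Given $Y$, the exponent is quadratic in the Gaussian process $x$. So the measure $f\mapsto\mathbb E^{\pi^0}[f(x_t)\mathcal Z_t|\mathcal F_t^Y]$ is Gaussian up to its mass, as in [3, 19]. Denote its mass, mean and variance by $\rho$, $\check x$ and $\tilde\Sigma$. Put $\check h=H\check x-kH(\check x-u_1)$. The Zakai equation gives
$$\begin{aligned}d\rho&=\rho\,\check h\,dY-\tfrac12\rho\tilde K\big[(\check x-u_1)^2+\tilde\Sigma\big]dt,\\ d\check x&=\big[\bar A\check x-\tilde K\tilde\Sigma(\check x-u_1)\big]dt+(1-k)H\tilde\Sigma\,(dY-\check h\,dt),\\ \dot{\tilde\Sigma}&=2\bar A\tilde\Sigma+\sigma^2-(H^2-2kH^2+K)\tilde\Sigma^2,\end{aligned}$$
with initial values $1$, $x_0$ and $0$.

Differentiating $1/\Sigma-\Pi$ shows that $\tilde\Sigma=\Sigma/(1-k)$. By (4.2),
$$\tilde K\tilde\Sigma=\Pi(\sigma^2+H^2\Sigma^2)-\frac{\dot k}{1-k}.$$
Since $k(0)=k(T)=0$, we get $J_0+\frac12\int\tilde K\tilde\Sigma\,dt=J^*$.

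Let $\Psi_t=\frac12\int_0^t\tilde K[(\check x-u_1)^2+\tilde\Sigma]ds$. Under $\pi^0$, the process $\rho e^{\Psi}$ is a nonnegative local martingale starting at $1$. Hence $\mathbb E^\pi e^{\Psi_T-\Xi}\le1$. By (E1),
$$\mathbb E\Psi_T\le\mathbb E\,\Xi+\mathrm{KL}(\mu\|\pi)\le\frac12\mathbb E\int(Ke^2+v^2)dt.$$
With (4.5), this yields
$$J_2(u_1,u_2)\ge J^*+\frac12\mathbb E\int\tilde K(\check x-u_1)^2dt.$$

The $dY$ terms in $\check x$ and $\hat x$ agree. Their difference starts at $0$ and solves a linear ordinary differential equation with bounded coefficients, forced by $\check x-u_1$. By Gronwall's lemma, there is $c>0$, depending only on the data, such that
$$J_2(u_1,u_2)\ge J^*+c\,\mathbb E\int(u_1-\hat x)^2dt.$$
Truncation extends this to every square-integrable $u_1$. So (4.4) is optimal. Equality forces $u_1=\hat x$, and then (4.6) forces $u_2=\bar u_2$. ∎

**Remark 4.1.** For $Q=0$ and $K>0$, the leader pays to move a state that the follower must estimate through noise, as in [22]. Here nonlinear signalling never helps. The proof uses that the leader sees $Y$. It also uses that $x_0$ is known, through the condition $k(0)=0$.

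## 5. Concluding remarks

Under (A1) and (A2), the silent game and the game with messages at price $R$ give the upper and lower values of one functional, the latter in the limit of vanishing follower tolerance. Multipliers certify the leader's value exactly when these two games have the same value.

Some questions remain open. When the follower moves the state, Theorems 3.1–3.3 apply, but we have not shown that the outer infimum in (3.8) is attained or given a condition on the data that closes the gap. We have also not shown that $\mathcal V_\gamma(0)=\mathcal V_\gamma(0+)$. Finally, [24] allows control-dependent diffusion coefficients and sensors, unmatched leader controls and costs of quadratic growth. Our general theorems do not cover these cases.
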